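\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathbf{e}}

\title{Overcomplete hidden Markov random fields:\\ Learning from one bit per site}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a spectral method that learns a hidden Markov random field on a lattice, with any fixed number of hidden states, from one noisy bit per site.
The method estimates the Lie algebra of symmetries of a local marginal and uses it to expose the hidden states.
We bound its sample complexity at every temperature under a rank condition, and we prove that this condition is generic.
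It follows that smoothed models can be learned in polynomial time, even when only a sparse mesh of sites is observed, and that almost every homogeneous model can be learned from a single image at the parametric rate.
\end{abstract}

\section{Introduction}

A long tradition in image analysis treats pixels as noisy evidence about a hidden field of labels.
In 1984, Geman and Geman~\cite{GemanG:84} modeled this field as a Markov random field on the pixel grid and used its posterior to restore degraded images.
Such hidden Markov random fields went on to become a standard tool for segmentation (e.g., \cite{Besag:86,ZhangBS:01}).
K\"unsch, Geman and Kehagias~\cite{KunschGK:95} showed that they approximate essentially any stationary field on a finite alphabet, provided that the hidden states may outnumber the output symbols.
Models of this sort are called overcomplete.

When the sites form a path, learning such models is well understood.
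Generic hidden Markov models are identifiable~\cite{Petrie:69,AllmanMR:09}, spectral methods learn the nonsingular ones~\cite{MosselR:06,HsuKZ:12}, and these methods extend to the overcomplete case~\cite{HuangGKD:16,SharanKLV:17,BhaskaraCPV:19}.
This theory rests on the fact that one hidden state separates the past from the future.
An $L\times L$ grid has no such bottleneck, and merging each row into a single state produces exponentially many states.
Accordingly, results for graphs with cycles are more limited.
Frigessi and Piccioni~\cite{FrigessiP:90} estimate the planar Ising model under symmetric bit flips.
Comets and Gidas~\cite{CometsG:92} prove that maximum likelihood is consistent, assuming identifiability and leaving computation aside.
Bresler, Mossel and Sly~\cite{BreslerMS:13} tolerate weak noise or well-separated hidden vertices, and they show that unknown noise can destroy identifiability.
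Other algorithms treat Ising models with independent failures~\cite{GoelKK:19}, ferromagnetic Ising models~\cite{BreslerKM:19}, graphs with large girth and correlation decay~\cite{AnandkumarV:13}, or hidden variables with three conditionally independent views~\cite{ChagantyL:14}.

This paper treats the overcomplete problem on a lattice.
Imagine that each of $n$ sites holds one of $q$ states, and all you see is one coin flip per site, with a bias that depends on the state.
You know neither the biases nor the interactions between neighbors.
Can you recover them in polynomial time?
Once $q\geq3$, the noise cannot be undone site by site even if the biases are known, and to our knowledge, the question was open already for generic models on the square lattice with $q=3$.
We answer it affirmatively for every fixed $q$ and every fixed lattice dimension.
After a small random perturbation, an arbitrary model on the torus can be learned in polynomial time, hidden states included, and it suffices to observe a mesh of sites of arbitrarily small constant density (Theorem~\ref{thm.smoothed}).
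Almost every translation-invariant model can be learned from one image, in linear time and with error $O(n^{-1/2})$ (Theorem~\ref{thm.single}).
Neither result assumes any decay of correlations.

Section~2 derives our method, which locates each hidden state as a symmetry of the outputs around it.
The derivation adapts an argument of Moln\'ar et al.~\cite{MolnarGPSC:18} for injective tensor networks, and the Lie algebra is estimated by a bottom eigenspace, as in~\cite{CahillMP:23}.
Section~3 bounds the sample complexity when certain transfer matrices are injective.
The main difficulty is to show that this ever happens with binary outputs.
We do so in Section~4 by constructing a model with complex weights for which injectivity reduces to a subset sum problem, and we deduce both theorems there.
Section~5 discusses what remains open.

\section{Derivation of the spectral method}

Fix integers $d,q,s\geq2$.
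Let $V$ be either $\mathbb{Z}^d$ or the torus $\mathbb{Z}_L^d$, write $u\sim v$ for nearest neighbors, and let $e_1,\ldots,e_d$ denote the coordinate directions.
Each site $v$ has a hidden state $h_v\in\mathbb{Z}_q$ and an output $x_v\in\{0,\ldots,s_v-1\}$, where $1\leq s_v\leq s$.
We call $v$ \textbf{visible} if $s_v\geq2$.
The lattice and the alphabets are known.

A \textbf{model} consists of a matrix $\psi_{uv}=\psi_{vu}^\top\in\mathbb{R}^{q\times q}$ for each edge and a matrix $\phi_v\in\mathbb{R}^{q\times s_v}$ for each site, whose entries are positive \textbf{weights}.
The \textbf{border} of a finite set $U\subseteq V$ is the set of its sites that have a neighbor outside $U$.
A \textbf{Gibbs law} on $U$ is a probability distribution of the form
\begin{equation}
\label{eq.gibbs}
\mu(h,x)
=g(h)\prod_{\substack{\{u,v\}\subseteq U\\u\sim v}}\psi_{uv}(h_u,h_v)\prod_{v\in U}\phi_v(h_v,x_v),
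\end{equation}
where $g\geq0$ depends only on the states on the border.
Thus, $h$ is a Markov random field, and given $h$, the outputs are independent with laws proportional to $\phi_v(h_v,\cdot)$.
The full torus has exactly one Gibbs law.
On a box, the factor $g$ accommodates any boundary condition, including the restriction of any infinite-volume Gibbs measure.
Mixtures of Gibbs laws are Gibbs laws, as are their marginals on subsets of $U$.

Different weights can define the same laws, so we normalize them.
Let $J_{uv}$ be the result of centering the rows and then the columns of the entrywise logarithm of $\psi_{uv}$, and put
\[
K_v(a,\xi)
:=\log\phi_v(a,\xi)+\frac{1}{q}\sum_{u\sim v}\sum_{b\in\mathbb{Z}_q}\log\psi_{vu}(a,b)-c_v,
\]
where $c_v$ makes the entries of $K_v$ sum to zero.
We call $(J,K)$ the \textbf{canonical parameters}.
On the torus, $\mu(h,x)$ is proportional to $\exp(\sum_{\{u,v\}} J_{uv}(h_u,h_v)+\sum_v K_v(h_v,x_v))$.
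Our goal is to recover $(J,K)$ from the outputs, up to the unavoidable relabeling of the states at each site.

If $v$ is not on the border, then
\begin{equation}
\label{eq.local}
\log\mu\big(h_v=a,~x_v=\xi,~h_u=b_u\text{ for all }u\sim v\big)
=K_v(a,\xi)+\sum_{u\sim v}J_{vu}(a,b_u)+c(b)
\end{equation}
for some function $c$.
Subtracting the average over $(a,\xi)$ removes $c(b)$.
Averaging the result over $b$ gives $K_v$, and averaging it over all coordinates of $b$ except $b_u$ then reveals $J_{vu}$.
It therefore suffices to compute the probabilities in~\eqref{eq.local}, and our plan has two parts:
\begin{itemize}
\item[1.]
For each $v$ and $a$, find a linear operator on nearby outputs that inserts the event $h_v=a$.
\item[2.]
Compose these operators over $v$ and its neighbors.
\end{itemize}

For a finite set $\Lambda$ of sites, let $\partial\Lambda$ denote the set of sites outside $\Lambda$ with a neighbor in $\Lambda$, and put $\overline\Lambda:=\Lambda\cup\partial\Lambda$.
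A \textbf{region} is a pair $(\Lambda,\Omega)$ with $\Lambda\subseteq\Omega\subseteq\overline\Lambda$, and its \textbf{transfer matrix} is
\[
A(x_\Omega,h_{\partial\Lambda})
:=\sum_{h_\Lambda}\prod_{\substack{\{u,w\}\cap\Lambda\neq\emptyset\\u\sim w}}\psi_{uw}(h_u,h_w)\prod_{u\in\Omega}\phi_u(h_u,x_u).
\]
The rows are indexed by configurations on a volume and the columns by configurations on a surface, and so $A$ has a chance of being injective even when $s<q$.

Fix $r\in\mathbb{N}$, to be selected in Section~4, and put $R:=6dr$.
Let $B(v,\rho)$ denote the closed $\ell_1$ ball of radius $\rho$ about $v$, and call $W_v:=B(v,R+2)$ the \textbf{window} at $v$.
On the torus, we assume $L\geq2R+6$ so that each window can be identified with a ball in $\mathbb{Z}^d$.
To each site $v$, we attach three regions:
\begin{align*}
\Lambda_\pm&:=B(v\pm re_1,r-1),
&\Omega_\pm&:=B(v\pm re_1,r)\setminus\{v\},\\
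\Lambda_0&:=B(v,R-1)\setminus(\overline\Lambda_-\cup\overline\Lambda_+),
&\Omega_0&:=B(v,R)\setminus(\overline\Lambda_-\cup\overline\Lambda_+).
\end{align*}
In the plane, these are two diamonds that touch at $v$, together with their surroundings.
We denote their transfer matrices by $A_-$, $A_+$ and $A_0$.

Let us record the geometry.
The balls $\overline\Lambda_-$ and $\overline\Lambda_+$ meet only at $v$, and every other site of $\overline\Lambda_-$ has a smaller first coordinate than $v$.
From any $y\in\partial\Lambda_-\cup\partial\Lambda_+$, a step that increases $|y_2-v_2|$ lands outside both balls.
Hence, $\partial\Lambda_0$ is the union of $\partial\Lambda_-\cup\partial\Lambda_+$ and the sphere of radius $R$ about $v$.
These two sets are far apart, and on each of them the coordinate sum has constant parity, so no two sites of $\partial\Lambda_0$ are adjacent.
It follows that each edge in $B(v,R)$ meets exactly one of $\Lambda_-$, $\Lambda_+$ and $\Lambda_0$.
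Also, $\Omega_-$, $\Omega_+$ and $\Omega_0$ partition $B(v,R)\setminus\{v\}$.

Given $\kappa\geq2$, we say a model is \textbf{$\kappa$-regular} if its weights lie in $[1/\kappa,\kappa]$ and, at every site, the matrices $A_-$, $A_+$ and $A_0$ are injective with smallest singular value at least $1/\kappa$.
Throughout, $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C$ denotes a positive constant that depends only on $d$, $q$, $s$ and $r$ and may change from one occurrence to the next.

For the remainder of this section, fix a $\kappa$-regular model and a Gibbs law $\mu$ on $W_v$.
For $u$ off the border, every value of $(h_u,x_u)$ has conditional probability at least $\kappa^{-C}$ given all other variables.
By the chain rule,
\begin{equation}
\label{eq.finite energy}
\text{every configuration of $(h,x)$ on $B(v,R+1)$ has probability at least $\kappa^{-C}$.}
\end{equation}
For $a\in\mathbb{Z}_q$, let $\Delta^\pm_a$ be the diagonal matrix that indicates the configurations on $\partial\Lambda_\pm$ with $h_v=a$, and define
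\[
\Pi^\pm_{v,a}:=A_\pm\Delta_a^\pm A_\pm^\dagger,
\]
where $\dagger$ denotes the pseudoinverse.
These matrices have norm at most $\kappa^C$, and they are the operators we seek:

\begin{lemma}
\label{lem.insert}
Let $u$ be $v$ or a neighbor of $v$, and let $\mathcal{E}$ be an event that depends only on the states $h_y$ with $y_1\geq u_1$.
Then $\Pi^-_{u,a}$, acting on the outputs in the set $\Omega_-$ attached to $u$, maps the array $x\mapsto\mu(x,\mathcal{E})$ to the array $x\mapsto\mu(x,\mathcal{E},h_u=a)$.
\end{lemma}

\begin{proof}
Let $(\Lambda,\Omega)$ be the region $(\Lambda_-,\Omega_-)$ attached to $u$, with transfer matrix $A$.
Neither $\mathcal{E}$ nor $g$ depends on $h_\Lambda$.
Summing~\eqref{eq.gibbs} over $h_\Lambda$ first gives
\[
\mu(x,\mathcal{E})
=\sum_{h'\in\mathcal{E}}A(x_\Omega,h'_{\partial\Lambda})\cdot f(h',x_{W_v\setminus\Omega}),
\]
where $h'$ ranges over configurations on $W_v\setminus\Lambda$ and $f$ collects the remaining factors.
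Since $\Pi^-_{u,a}A=A\Delta^-_a$, the operator retains precisely the terms with $h'_u=a$.
\end{proof}

This takes care of the second part of our plan.
Starting from the law of the outputs in $W_v$, we apply Lemma~\ref{lem.insert} at $v$ and its neighbors in order of nonincreasing first coordinate, sum over all outputs except $x_v$, and solve~\eqref{eq.local}.
We refer to this procedure as the \textbf{readout} at $v$.

For the first part, let $T$ denote the law of $(x_{\Omega_-},x_{\Omega_+},x_{\Omega_0})$, viewed as a three-way array.
Since both balls have access to $h_v$, we can reweight its values from one side and undo the reweighting from the other, leaving $T$ unchanged.
We will show that these reweightings account for all infinitesimal symmetries of $T$ in its first two modes.
Let $P_\pm$ denote the orthogonal projection onto the column space of $A_\pm$, and define
\begin{equation}
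\label{eq.operator}
\mathcal{L}(X,Y)
:=\Big(X-P_-XP_-,~Y-P_+YP_+,~(X\otimes\id\otimes\id+\id\otimes Y\otimes\id)T\Big)
\end{equation}
and $\Sigma:=\mathcal{L}^*\mathcal{L}$.
The kernel of $\Sigma$ is the Lie algebra of the group of pairs of invertible maps on these two column spaces that jointly fix $T$.

\begin{lemma}
\label{lem.lie}
The kernel of $\Sigma$ is $\mathfrak{g}:=\operatorname{span}\{(\Pi^-_{v,a},-\Pi^+_{v,a})\}_{a\in\mathbb{Z}_q}$, and every nonzero eigenvalue of $\Sigma$ is at least $\kappa^{-C}$.
\end{lemma}

Lemma~1 of~\cite{MolnarGPSC:18} rests on an analogous fact for a bond that joins two of three injective blocks, in which case one obtains a full matrix algebra.
Here, $h_v$ is shared by all three regions, which makes the algebra commutative and singles out a basis of hidden states.
To prove Lemma~\ref{lem.lie}, we first examine the flattenings of $T$.
Let $F_\pm$ be the flattening whose rows are indexed by $x_{\Omega_\pm}$, and let $F$ be the one whose rows are indexed by $(x_{\Omega_-},x_{\Omega_+})$.
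We write $\e_\alpha$ for the standard basis vector of a configuration $\alpha$.

\begin{lemma}
\label{lem.flat}
The nonzero singular values of $F_-$, $F_+$ and $F$ are at least $\kappa^{-C}$.
Furthermore,
\begin{itemize}
\item[(a)]
$F_\pm$ has the same column space as $A_\pm$, and
\item[(b)]
the column space of $F$ is spanned by the vectors $A_-\e_\alpha\otimes A_+\e_\beta$ with $\alpha_v=\beta_v$.
\end{itemize}
\end{lemma}

\begin{proof}
The marginal of $\mu$ on $B(v,R)$ is a Gibbs law whose border lies in $\partial\Lambda_0$.
Summing it over $x_v$ and the states in $\Lambda_-\cup\Lambda_+\cup\Lambda_0$ gives
\begin{equation}
\label{eq.factor}
T=\sum_{b}w(b)\cdot A_-\e_{b_-}\otimes A_+\e_{b_+}\otimes A_0\e_b,
\end{equation}
where $b$ ranges over configurations on $\partial\Lambda_0$, its restriction to $\partial\Lambda_\pm$ is $b_\pm$, and $w(b)\geq0$.
The entries of the $b$th term sum to $\mu(h_{\partial\Lambda_0}=b)$, and the entries of the transfer matrices are at most $\kappa^C$.
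Thus, \eqref{eq.finite energy} gives $w(b)\geq\kappa^{-C}$.

By~\eqref{eq.factor}, each flattening takes the form $E_1DE_2^\top$.
For $F_\pm$, we take $E_1=A_\pm$ and give $E_2$ the columns $A_\mp\e_{b_\mp}\otimes A_0\e_b$.
For $F$, we give $E_1$ the columns listed in (b) and take $E_2=A_0$.
In each case, column $b$ of $D$ has the single nonzero entry $w(b)$, in the row indexed by the relevant restriction of $b$.
The columns of $E_1$ are distinct columns of a transfer matrix or of a Kronecker product of two, and the same holds for $E_2$.
Hence, both matrices are injective with smallest singular value at least $\kappa^{-2}$.
The rows of $D$ are nonzero and have disjoint supports, and so $D^\top$ is injective with smallest singular value at least $\min_bw(b)$.
Therefore, $E_1DE_2^\top$ has the same column space as $E_1$, and its nonzero singular values are at least $\kappa^{-4}\min_bw(b)$.
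\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.lie}]
Applying $\Pi^-_{v,a}$ to the first mode of~\eqref{eq.factor} retains the terms with $b_v=a$, and so does applying $\Pi^+_{v,a}$ to the second mode.
Also, $P_\pm\Pi^\pm_{v,a}P_\pm=\Pi^\pm_{v,a}$.
Thus, $\mathcal{L}$ vanishes on $\mathfrak{g}$.
It remains to show that every $(X,Y)$ is within $\kappa^C\eta$ of $\mathfrak{g}$, where $\eta:=\|\mathcal{L}(X,Y)\|$.

Put $X':=P_-XP_-$ and $Y':=P_+YP_+$, which are within $\eta$ of $X$ and $Y$.
Since $\|T\|\leq1$, we have $\|(X'\otimes\id+\id\otimes Y')F\|\leq3\eta$.
Select $\alpha$ and $\beta$ with $\alpha_v=\beta_v$.
By Lemma~\ref{lem.flat}, we may write $A_-\e_\alpha\otimes A_+\e_\beta=Fz$ with $\|z\|\leq\kappa^C$.
Multiplying by $z$ on the right and by $A_-^\dagger\otimes A_+^\dagger$ on the left gives
\[
\|\tilde X\e_\alpha\otimes\e_\beta+\e_\alpha\otimes\tilde Y\e_\beta\|\leq\kappa^C\eta,
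\qquad
\tilde X:=A_-^\dagger X'A_-,
\qquad
\tilde Y:=A_+^\dagger Y'A_+.
\]
The entries of this vector include $\tilde X_{\alpha'\alpha}$ for every $\alpha'\neq\alpha$, $\tilde Y_{\beta'\beta}$ for every $\beta'\neq\beta$, and $\tilde X_{\alpha\alpha}+\tilde Y_{\beta\beta}$.
In particular, the off-diagonal entries of $\tilde X$ and $\tilde Y$ have size at most $\kappa^C\eta$.
For each $a$, pick one $\alpha$ with $\alpha_v=a$ and put $\lambda_a:=\tilde X_{\alpha\alpha}$.
Then $\tilde Y_{\beta\beta}$ is within $\kappa^C\eta$ of $-\lambda_a$ whenever $\beta_v=a$, and in turn, $\tilde X_{\alpha'\alpha'}$ is within $\kappa^C\eta$ of $\lambda_a$ whenever $\alpha'_v=a$.
Hence, $(\tilde X,\tilde Y)$ is within $\kappa^C\eta$ of $\sum_a\lambda_a(\Delta^-_a,-\Delta^+_a)$.
The result follows since $X'=A_-\tilde XA_-^\dagger$ and $Y'=A_+\tilde YA_+^\dagger$.
\end{proof}

\begin{algorithm}[t]
\SetAlgoLined
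\KwData{Estimate $\hat T$ of the array $T$ at site $v$, and $\nu:=q^{|\partial\Lambda_-|-1}$}
\KwResult{Estimates of $\{\Pi^-_{v,a}\}_{a\in\mathbb{Z}_q}$, in some order}
Let $\hat P_\pm$ project onto the top $q\nu$ left singular vectors of the flattening $\hat F_\pm$ of $\hat T$.\\
Form $\hat\Sigma$ by substituting $\hat T$ and $\hat P_\pm$ in~\eqref{eq.operator}.\\
Let $\{(X_i,Y_i)\}_{i\in[q]}$ be the bottom $q$ orthonormal eigenvectors of $\hat\Sigma$.\\
Put $G_{ij}:=\frac{1}{\nu}\tr(X_iX_j)$ and $Z_i:=\sum_{j\in[q]}(G^{-1/2})_{ij}X_j$.\\
For each $\tau\in[q^3]$, put $(M_\tau)_{ij}:=\frac{1}{2\nu}\sum_{l\in[q]}\tau^{l-1}\tr(Z_l(Z_iZ_j+Z_jZ_i))$.\\
Select $\tau$ to maximize the smallest gap between eigenvalues of $M_\tau$.\\
For each $\omega$ in an orthonormal eigenbasis of $M_\tau$, output $\pm\sum_i\omega_iZ_i$ with positive trace.
\caption{Exposing a hidden state
\label{alg.expose}}
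\end{algorithm}

By Lemma~\ref{lem.flat}(a), the operator $\Sigma$ can be computed from $T$ alone.
Given only an estimate of $T$, we approximate $\mathfrak{g}$ by a span of bottom eigenvectors, following Cahill, Mixon and Parshall~\cite{CahillMP:23}.
To pick out the individual operators, we use the identities
\begin{equation}
\label{eq.idempotent}
\Pi^-_{v,a}\Pi^-_{v,b}=1_{\{a=b\}}\cdot\Pi^-_{v,a},
\qquad
\tr\Pi^-_{v,a}=q^{|\partial\Lambda_-|-1},
\end{equation}
which reduce the task to a simultaneous diagonalization of $q\times q$ matrices (cf.~\cite{LeurgansRA:93}).
The result is Algorithm~\ref{alg.expose}, in which $[q]:=\{1,\ldots,q\}$.
Our \textbf{spectral method} runs Algorithm~\ref{alg.expose} once at each site, using empirical frequencies, and then performs the readout at each site with the resulting operators.
(Each $J_{uv}$ is estimated twice, and either estimate will do.)

\section{Sample complexity of the spectral method}

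Each step of our method looks at a window of bounded size, and the lemmas above hold for every Gibbs law on that window.
For this reason, long-range correlations play no role in the analysis, and logarithmically many samples suffice:

\begin{theorem}
\label{thm.sample}
Consider a $\kappa$-regular model on the torus with $n=L^d$ sites, and let $\epsilon,\delta\in(0,1)$.
Run the spectral method on
\[
N\geq\kappa^C\epsilon^{-2}\log(n/\delta)
\]
independent draws of the outputs.
With probability at least $1-\delta$, there is a relabeling of the states at each site after which
\begin{itemize}
\item[(a)]
every canonical parameter is estimated to within $\epsilon$, and
\item[(b)]
the estimated joint law of $(h,x)$ is within $2(d+1)n\epsilon$ of the true one in total variation.
\end{itemize}
The method uses $O(nN)$ arithmetic operations and $O(n)$ eigenvalue decompositions of matrices of size at most $C$.
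\end{theorem}

We will deduce this from a local statement, which is used again in the next section:

\begin{lemma}
\label{lem.stable}
Consider any Gibbs law on $W_v$ for a $\kappa$-regular model, and suppose $\eta\leq\kappa^{-C}$.
\begin{itemize}
\item[(a)]
If $\|\hat T-T\|\leq\eta$, then the outputs of Algorithm~\ref{alg.expose} are within $\kappa^C\eta$ of $\{\Pi^-_{v,a}\}_{a\in\mathbb{Z}_q}$, in some order.
\item[(b)]
Given the law of $x_{W_v}$ and the operators $\Pi^-_{u,a}$ at $v$ and its neighbors, each to within $\eta$, the readout returns $K_v$ and $\{J_{vu}\}_{u\sim v}$ to within $\kappa^C\eta$.
\end{itemize}
\end{lemma}

The proof relies on standard perturbation bounds; see Chapters III, VII and X of~\cite{Bhatia:97}.

\begin{proposition}
\label{prop.perturb}
Let $M$ and $\hat M$ be real symmetric matrices of size at most $C$ such that $\|\hat M-M\|\leq\eta$, and suppose $\sigma>4\eta$.
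\begin{itemize}
\item[(a)]
The ordered eigenvalues of $M$ and $\hat M$ differ by at most $\eta$.
\item[(b)]
If some eigenvalues of $M$ have distance at least $\sigma$ from the others, then the corresponding spectral projections of $M$ and $\hat M$ differ by at most $C\eta/\sigma$.
\item[(c)]
If $M\succeq\sigma\id$, then $\|\hat M^{-1/2}-M^{-1/2}\|\leq C\eta/\sigma^{3/2}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem.stable}]
Write $M\approx M'$ if $\|M-M'\|\leq\kappa^C\eta$.
The argument has a bounded number of steps, and so the hypothesis on $\eta$ allows us to assume that every such error is much smaller than the gaps that appear below.

(a)
By Lemma~\ref{lem.flat}, the matrix $F_\pm F_\pm^\top$ has rank $q\nu$ and its nonzero eigenvalues are at least $\kappa^{-C}$.
Proposition~\ref{prop.perturb}(b) gives $\hat P_\pm\approx P_\pm$, and so $\hat\Sigma\approx\Sigma$.
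Next, consider the linear map
\[
\Phi\colon\mathbb{R}^q\to\mathfrak{g},
\qquad
\Phi(\lambda):=\sum_{a}\lambda_a(\Pi^-_{v,a},-\Pi^+_{v,a}).
\]
Each $\lambda_a$ is an eigenvalue of the first component of $\Phi(\lambda)$, and so $\max_a|\lambda_a|\leq\|\Phi(\lambda)\|\leq\kappa^C\|\lambda\|$.
In particular, $\dim\mathfrak{g}=q$.
By Lemma~\ref{lem.lie} and Proposition~\ref{prop.perturb}(b), each $(X_i,Y_i)$ is within $\kappa^C\eta$ of $\mathfrak{g}$.
Projecting onto $\mathfrak{g}$ and orthonormalizing produces an orthonormal basis $(X_i^\circ,Y_i^\circ)\approx(X_i,Y_i)$ for $\mathfrak{g}$.
Let $\Gamma$ be the matrix whose $i$th row is $\Phi^{-1}(X_i^\circ,Y_i^\circ)$.
Since $\Phi\circ\Gamma^\top$ is an isometry, the singular values of $\Gamma$ lie in $[\kappa^{-C},\sqrt{q}]$.

By~\eqref{eq.idempotent}, we have $G\approx\Gamma\Gamma^\top$.
The matrix $O:=(\Gamma\Gamma^\top)^{-1/2}\Gamma$ is orthogonal, and Proposition~\ref{prop.perturb}(c) together with~\eqref{eq.idempotent} gives
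\[
Z_i\approx\sum_aO_{ia}\Pi^-_{v,a},
\qquad
M_\tau\approx O\operatorname{diag}(p_a(\tau))O^\top,
\qquad
p_a(\tau):=\sum_{l\in[q]}O_{la}\tau^{l-1}.
\]
For $a\neq b$, the polynomial $p_a-p_b$ has degree less than $q$ and a coefficient vector of norm $\sqrt{2}$.
Since Vandermonde matrices are invertible, there is $\sigma>0$ depending only on $q$ such that $|p_a(\tau)-p_b(\tau)|<\sigma$ for at most $q-1$ choices of $\tau\in[q^3]$.
As $(q-1)\binom{q}{2}<q^3$, some $\tau$ separates all of the values $p_a(\tau)$ by at least $\sigma$.
By Proposition~\ref{prop.perturb}(a), the $\tau$ selected by the algorithm separates them by at least $\sigma/2$.
Proposition~\ref{prop.perturb}(b) then matches the eigenvectors $\omega$ with the columns of $O$, up to sign and an error of $\kappa^C\eta$.
For the eigenvector matched with column $a$, we get $\sum_i\omega_iZ_i\approx\pm\Pi^-_{v,a}$, and the sign is resolved correctly since $\tr\Pi^-_{v,a}=\nu\geq1$.

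(b)
By Lemma~\ref{lem.insert}, the probabilities in~\eqref{eq.local} are obtained by applying $2d+1$ operators of norm at most $\kappa^C$ to the law of $x_{W_v}$ and summing entries.
They are therefore computed to within $\kappa^C\eta$.
They are at least $\kappa^{-C}$ by~\eqref{eq.finite energy}, so their logarithms are also computed to within $\kappa^C\eta$.
The canonical parameters are fixed linear functions of these logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sample}]
There are $n$ windows, each with at most $C$ output patterns.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical law on every window is within $C\sqrt{\log(n/\delta)/N}$ of the true law.
Lemma~\ref{lem.stable}(a) then provides one relabeling at each site, and Lemma~\ref{lem.stable}(b) gives (a).
For (b), the torus has $n$ sites and $dn$ edges, and so the exponent $\sum J_{uv}+\sum K_v$ is estimated to within $(d+1)n\epsilon$ at every $(h,x)$.
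After normalizing, we have $\hat\mu\geq e^{-2(d+1)n\epsilon}\mu$ pointwise, which implies the claim.
Finally, tabulating the empirical laws takes $O(nN)$ operations, and the remaining work has bounded size at each site.
\end{proof}

The same error bounds show that it is enough to carry out the linear algebra to accuracy $\epsilon\kappa^{-C}$, and so the bit complexity is also polynomial.

\section{Application to smoothed and homogeneous models}

We now show that, for a suitable $r$, regularity is the typical case.
This does not require every site to be visible.
For $m\in\mathbb{N}$, define the \textbf{$m$-mesh} to be the set of sites $y$ for which one of the integers
\[
2y_i\quad(i\in[d]),
\qquad
y_i\pm y_j\quad(1\leq i<j\leq d)
\]
is within distance $2$ of a multiple of $m$.
(On the torus, we assume $m$ divides $L$.)
The $1$-mesh is the entire lattice, while in general, the $m$-mesh has density at most $10d^2/m$.
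In both of the following theorems, $r$ is the constant provided by Lemma~\ref{lem.witness} below, and so $C$ depends only on $d$, $q$, $s$ and $m$.

\begin{theorem}
\label{thm.smoothed}
Consider the torus with $n=L^d$ sites, where $L\geq2R+6$, and suppose the $m$-mesh is visible.
Let $\gamma,\epsilon,\delta\in(0,1)$.
Select arbitrary weights in $[0,1]$, and add to each an independent draw from $\mathsf{Unif}([0,\gamma])$.
\begin{itemize}
\item[(a)]
With probability at least $1-\delta$, the resulting model is $(n/(\gamma\delta))^C$-regular.
\item[(b)]
With probability at least $1-2\delta$, the spectral method recovers the canonical parameters to within $\epsilon$, and the joint law of $(h,x)$ to within $\epsilon$ in total variation, up to relabeling the states at each site.
It uses $\operatorname{poly}(n,1/\gamma,1/\epsilon,1/\delta)$ samples and time.
\end{itemize}
\end{theorem}

We do not expect that the perturbation can be dropped.
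Without it, a single row of the torus can hold the hidden Markov models with which Mossel and Roch~\cite{MosselR:06} encode the problem of learning parity with noise.

Next, we call a model \textbf{homogeneous} if $s_v=s$ for all $v$ and neither $\phi_v$ nor $\psi_{v,v+e_i}$ depends on $v$.
Such a model is described by $dq^2+qs$ weights, and we take $m=1$.

\begin{theorem}
\label{thm.single}
There is a nonzero polynomial in $dq^2+qs$ variables such that every homogeneous model outside its zero set is $\kappa$-regular for some $\kappa$.
For such a model, let $x$ be the outputs of a single draw from any Gibbs law on $\{1,\ldots,L\}^d$ or on $\mathbb{Z}_L^d$, and let $\epsilon,\delta\in(0,1)$.
If
\[
n:=L^d\geq\kappa^C\epsilon^{-2}\log(2/\delta),
\]
then with probability at least $1-\delta$, one can recover the canonical parameters from $x$ to within $\epsilon$, up to a single relabeling of the states, in $O(n)$ operations.
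\end{theorem}

The rate $n^{-1/2}$ cannot be improved.
Indeed, changing $\phi$ by $\epsilon$ while fixing its row sums preserves the law of $h$, and so the resulting laws have Kullback--Leibler divergence $O(n\epsilon^2)$.

The entries of a transfer matrix are polynomials in the weights.
To prove these theorems, it will suffice to find one choice of weights for which the three transfer matrices are injective.
This choice must be homogeneous for the sake of Theorem~\ref{thm.single}, but it need not be positive, or even real.
With $\zeta:=e^{2\pi\mathrm{i}/q}$, we consider the \textbf{Fourier weights}
\[
\psi_{uv}(a,b):=\zeta^{ab},
\qquad
\phi_v(a,\xi):=\zeta^{a\xi}.
\]
(The edge weights are those that define a cluster state in quantum computation~\cite{ZhouZXS:03}.)

\begin{lemma}
\label{lem.witness}
There exists $r$, depending only on $d$, $q$ and $m$, such that if the $m$-mesh is visible, then the Fourier weights make $A_-$, $A_+$ and $A_0$ injective at every site.
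\end{lemma}

We break the proof into an algebraic part and a geometric part.
For finite $\Lambda\subseteq\mathbb{Z}^d$, consider the group
\[
\mathcal{H}(\Lambda)
:=\Big\{h\in\mathbb{Z}_q^{\overline\Lambda}:\sum_{y\sim w}h_y=0\text{ for every }w\in\Lambda\Big\}.
\]
We say $I\subseteq\overline\Lambda$ is \textbf{determining} for $\Lambda$ if the only member of $\mathcal{H}(\Lambda)$ that vanishes on $I$ is zero.

\begin{lemma}
\label{lem.fourier}
Let $(\Lambda,\Omega)$ be a region.
Suppose there is a random set $I$ of visible sites in $\Omega$ that is always determining for $\Lambda$ and contains each site with probability at most $p$, where
\[
q\cdot|\Omega|\cdot e^{-4/(pq^2)}<\log2.
\]
Then the Fourier weights make the transfer matrix of $(\Lambda,\Omega)$ injective.
\end{lemma}

\begin{proof}
Let $Q(h)$ denote the sum of $h_uh_w$ over the edges $\{u,w\}$ that meet $\Lambda$.
For each $x\in\mathbb{Z}_q^{\overline\Lambda}$, define a function of $h_{\partial\Lambda}$ by
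\[
f_x(h_{\partial\Lambda}):=\sum_{h_\Lambda}\zeta^{Q(h)+\langle x,h\rangle}.
\]
The indicator of any one configuration on $\overline\Lambda$ is a linear combination of the characters $h\mapsto\zeta^{\langle x,h\rangle}$.
Hence, the functions $f_x$ span all functions of $h_{\partial\Lambda}$.
Let $\Omega^*$ be the set of visible sites in $\Omega$, and let $\mathcal{B}$ be the set of $\{0,1\}$-valued vectors supported in $\Omega^*$.
For $x\in\mathcal{B}$, the function $f_x$ is a row of the transfer matrix.
We will show that every $f_x$ is a multiple of one of these rows.

Given $k\in\mathbb{Z}_q^{\overline\Lambda}$ supported in $\Lambda$, define $Sk\in\mathbb{Z}_q^{\overline\Lambda}$ by $(Sk)_y:=\sum_{w\in\Lambda,\,w\sim y}k_w$.
Then $Q(h+k)=Q(h)+\langle Sk,h\rangle+Q(k)$, and the change of variables $h\mapsto h+k$ gives
\[
f_x=\zeta^{Q(k)+\langle x,k\rangle}f_{x+Sk}.
\]
It therefore suffices to show that $\mathcal{B}$ meets every coset of $\operatorname{im}S$.

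For this, we use a character sum in the manner of Alon, Linial and Meshulam~\cite{AlonLM:91}.
Since $\langle Sk,h\rangle=\sum_{w\in\Lambda}k_w\sum_{y\sim w}h_y$, the annihilator of $\operatorname{im}S$ is $\mathcal{H}:=\mathcal{H}(\Lambda)$.
For $x\sim\mathsf{Unif}(\mathcal{B})$ and any $z\in\mathbb{Z}_q^{\overline\Lambda}$, orthogonality of characters gives
\[
\mathbb{P}\{x-z\in\operatorname{im}S\}
=\frac{1}{|\mathcal{H}|}\sum_{h\in\mathcal{H}}\zeta^{-\langle z,h\rangle}\prod_{y\in\Omega^*}\frac{1+\zeta^{h_y}}{2}.
\]
The term with $h=0$ equals $1$.
If $h_y\neq0$, then $\frac{1}{2}|1+\zeta^{h_y}|\leq\cos(\pi/q)\leq\theta:=e^{-4/q^2}$.
Writing $|h|_E$ for the number of nonzero entries of $h$ in a set $E$, it follows that the probability is positive provided $\sum_{h\in\mathcal{H}}\theta^{|h|_{\Omega^*}}<2$.
By assumption, $|h|_{\Omega^*}\geq\mathbb{E}|h|_I/p$, and restriction to $I$ is injective on $\mathcal{H}$.
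Jensen's inequality then gives
\[
\sum_{h\in\mathcal{H}}\theta^{|h|_{\Omega^*}}
\leq\mathbb{E}\sum_{h\in\mathcal{H}}\theta^{|h|_I/p}
\leq\mathbb{E}\big(1+(q-1)\theta^{1/p}\big)^{|I|}
\leq\exp\big(q|\Omega|\theta^{1/p}\big)
<2.
\qedhere
\]
\end{proof}

It remains to find determining sets that are spread thinly over our regions.

\begin{lemma}
\label{lem.determining}
Let $t$ be a positive multiple of $m$, let $o\in\mathbb{Z}^d$, and let $H$ be either empty or of the form $B(o-re_1,r)\cup B(o+re_1,r)$ with $2r\leq t$.
There is a random determining set $I$ for $\Lambda:=B(o,3dt-1)\setminus H$ such that
\begin{itemize}
\item[(a)]
$I$ lies in the $m$-mesh and avoids both $H$ and the sites $o\pm3dte_1$, and
\item[(b)]
each site belongs to $I$ with probability at most $10d^2m/t$.
\end{itemize}
\end{lemma}

\begin{proof}
For each of the $2d$ directions $u\in\{\pm e_i\}_{i\in[d]}$, independently draw $c_u$ uniformly from the $t/m$ integers in $(t,2t]$ that are congruent to $-\langle u,o\rangle$ modulo $m$.
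Define
\[
\ell_u(y):=\langle u,y-o\rangle-c_u,
\qquad
\ell(y):=\max_u\ell_u(y).
\]
Then $\ell$ changes by at most $1$ along an edge.
If $\ell(y)\geq0$, then $\|y-o\|_\infty>t$, and so $y\notin H$.
If $\ell(y)\leq0$, then $\|y-o\|_1\leq2dt$.
Let $I$ consist of the sites $y\in B(o,3dt)$ for which either
\begin{itemize}
\item[(i)]
$\ell(y)\in\{0,1\}$, or
\item[(ii)]
$\ell(y)\geq2$ and at least two directions $u$ satisfy $\ell_u(y)\geq\ell(y)-2$.
\end{itemize}
In the plane, $I$ is the boundary of a random box, together with a diagonal strip leaving each corner.
Note that $I\subseteq B(o,3dt)\setminus H\subseteq\overline\Lambda$.

For (a), we have $\ell_u(y)\equiv\langle u,y\rangle$ modulo $m$.
In case (i), some $2\langle u,y\rangle$ is congruent to $0$ or $2$, and in case (ii), some $\langle u-u',y\rangle$ with $u\neq u'$ is within $2$ of a multiple of $m$.
Either way, $y$ lies in the mesh.
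At $y=o\pm3dte_1$, one of the values $\ell_u(y)$ is at least $3dt-2t\geq4$ and the others are negative, so $y\notin I$.
For (b), a union bound over directions and pairs of directions gives
\[
\mathbb{P}\{y\in I\}
\leq2d\cdot\frac{2m}{t}+\binom{2d}{2}\cdot\frac{5m}{t}
\leq\frac{10d^2m}{t}.
\]

To see that $I$ is determining, take $h\in\mathcal{H}(\Lambda)$ that vanishes on $I$.
We first show that $h$ vanishes wherever $\ell<0$.
If not, select $y\in\overline\Lambda$ with $\ell(y)<0$ and $h_y\neq0$ so as to maximize $|y_2-o_2|$.
Choose $w=y\pm e_2$ with $|w_2-o_2|=|y_2-o_2|+1$.
If $H$ is nonempty, then every site of $\overline\Lambda$ has distance at least $r$ from both $o\pm re_1$, so $w$ has distance at least $r+1$ from both, meaning $w\notin H$.
Also, $\ell(w)\leq0$, and so $w\in\Lambda$.
Every neighbor $z\neq y$ of $w$ satisfies $\ell(z)\leq1$ and $|z_2-o_2|>|y_2-o_2|$.
Thus, $h_z=0$, either by (i) or by the choice of $y$.
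The equation at $w$ then gives $h_y=0$, a contradiction.

Now suppose $h\neq0$, and select $y\in\overline\Lambda$ with $h_y\neq0$ so as to minimize $\ell(y)$.
By the above, $\ell(y)\geq2$ and (ii) fails.
That is, one direction $u$ has $\ell_u(y)=\ell(y)$, and every other direction $u'$ has $\ell_{u'}(y)\leq\ell(y)-3$.
Put $w:=y-u$.
Since $\langle u,y-o\rangle>0$, we have $\|w-o\|_1=\|y-o\|_1-1<3dt$, and since $\ell(w)\geq1$, we have $w\notin H$.
Hence, $w\in\Lambda$.
Every neighbor $z\neq y$ of $w$ satisfies
\[
\ell_u(z)\leq\ell_u(y)-1,
\qquad
\ell_{u'}(z)\leq\ell_{u'}(y)+2
\quad\text{for all }u'\neq u.
\]
Thus, $\ell(z)<\ell(y)$, and so $h_z=0$.
Once again, the equation at $w$ gives the contradiction $h_y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.witness}]
Select a multiple $t_0$ of $m$ so large that
\[
q\cdot(6dt+1)^d\cdot\exp\Big(-\frac{2t}{5d^2mq^2}\Big)<\log2
\qquad\text{for every }t\geq t_0,
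\]
and put $r:=3dt_0$.
For $(\Lambda_\pm,\Omega_\pm)$, apply Lemma~\ref{lem.determining} with $t=t_0$, $o=v\pm re_1$ and $H$ empty, noting that $v$ is one of the sites $o\pm3dte_1$.
For $(\Lambda_0,\Omega_0)$, apply it with $t=2r$, $o=v$ and $H=\overline\Lambda_-\cup\overline\Lambda_+$, noting that $3dt=R$.
In each case, $I$ consists of visible sites in $\Omega$, and $|\Omega|\leq(6dt+1)^d$.
The result follows from Lemma~\ref{lem.fourier} with $p=10d^2m/t$.
\end{proof}

To make genericity quantitative, we use the following case of the Carbery--Wright inequality~\cite{CarberyW:01}:

\begin{proposition}
\label{prop.cw}
There is an absolute constant $C_0$ such that for every nonzero real polynomial $f$ of degree at most $k$, for $z$ uniformly distributed on a cube, and for every $\alpha>0$,
\[
\mathbb{P}\big\{|f(z)|\leq\alpha\cdot(\mathbb{E}f(z)^2)^{1/2}\big\}\leq C_0k\alpha^{1/k}.
\]
\end{proposition}

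\begin{proof}[Proof of Theorem~\ref{thm.smoothed}]
Let $A$ be one of the $3n$ transfer matrices.
By Lemma~\ref{lem.witness}, some square submatrix that uses all columns of $A$ has a determinant $D$ that is a nonzero polynomial in the weights.
This polynomial has integer coefficients, involves at most $C$ weights, and has degree $k$ with $1\leq k\leq C$.
Write these weights as $z_0+\gamma z$, with $z$ uniform on the unit cube, and put $f(z):=D(z_0+\gamma z)$.
The top-degree part of $f$ is $\gamma^k$ times that of $D$, and so $f$ has a coefficient of size at least $\gamma^k$.
By the equivalence of norms on a space of polynomials of bounded degree in boundedly many variables, $(\mathbb{E}f(z)^2)^{1/2}\geq\gamma^k/C$.
Proposition~\ref{prop.cw} then gives $|f(z)|\geq(\gamma\delta/n)^C$ with probability at least $1-\delta/(6n)$.
Since the weights are at most $2$, every singular value of the submatrix is at most $C$, and so the smallest one is at least $|f(z)|/C$.
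This lower bound passes to $A$.

There are at most $Cn$ weights, and so with probability at least $1-\delta/2$, all of them exceed $\gamma\delta/(Cn)$.
A union bound gives (a).
For (b), apply Theorem~\ref{thm.sample} with accuracy $\epsilon/(2(d+1)n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.single}]
For a homogeneous model, the three transfer matrices do not depend on the site.
The Fourier weights are homogeneous, and so by Lemma~\ref{lem.witness}, each of these matrices has a minor that uses all of its columns and is a nonzero polynomial in the $dq^2+qs$ weights.
The product of these three minors is the desired polynomial.

Now select $N:=\lfloor L/(2R+5)\rfloor^d\geq n/C$ disjoint windows $W_{v_1},\ldots,W_{v_N}$ in the observed domain.
Condition on all hidden states outside $\bigcup_iB(v_i,R+1)$, which include those on the border of the domain.
By~\eqref{eq.gibbs}, the configurations in the different windows are then independent, and the $i$th one follows a Gibbs law on $W_{v_i}$.
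Translate these $N$ laws to $W_0$, and let $\bar\mu$ denote their average.
By homogeneity, $\bar\mu$ is a Gibbs law on $W_0$.
Hoeffding's inequality shows that, with conditional probability at least $1-\delta$, the empirical law of the $N$ translated output patterns is within $C\sqrt{\log(2/\delta)/n}$ of the law of the outputs under $\bar\mu$.

Run Algorithm~\ref{alg.expose} at the origin with this empirical law.
Since $\Pi^-_{u,a}$ does not depend on $u$, the same estimates serve at the neighbors of the origin, with the same labels, and we may perform the readout.
While $\bar\mu$ depends on the conditioning, Lemma~\ref{lem.stable} holds for every Gibbs law, and so the error is at most $\kappa^C\sqrt{\log(2/\delta)/n}$.
Averaging over the conditioning gives the claim.
The computation consists of one pass over $x$, followed by linear algebra of bounded size.
\end{proof}

\section{Discussion}

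We have shown that one bit per site suffices to learn a smoothed or generic homogeneous hidden Markov random field on a lattice, for any fixed number of hidden states.
Several questions remain.
First, our constants are far from practical.
The proof takes $r=O(d^4mq^2\log(dmq))$, the matrices involved have size exponential in $r^d$, and the exponent in Theorem~\ref{thm.smoothed} depends on this size.
Even on a path, overcomplete models can require a number of samples that is superpolynomial in $q$~\cite{SharanKLV:17}, but counting rows and columns leaves room for a radius that is logarithmic in $q$.
Is such a radius enough?
Second, genericity says nothing about special families, such as the Potts model or outputs that are deterministic functions of the states.
Theorem~\ref{thm.sample} applies to any regular member of such a family, and it would be useful to know which members are regular.
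Third, for inhomogeneous models on a box, our method only reaches the sites whose windows fit inside the box.
Finally, we assumed that the graph is known, and we relied on the volume of a ball outgrowing its surface.
This fails on expanders, where learning overcomplete models appears to call for a different idea.

\end{document}
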